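\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{^{\mathsf{T}}}

\title{Continuum-marginal optimal transport:\\
  a short convergence proof for the kernel method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Nakano's convergence theorem for the kernel
relaxation of \emph{continuum-marginal optimal transport}.
The penalty is a weighted mean square of the continuity equation tested
against plane waves, and one midpoint inequality shows that the
approximate minimizers form a Cauchy sequence.
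Every assertion of the theorem follows, with no weak compactness, no
subsequences and no vector-valued integration.
We also determine exactly which kernels make the theorem true.
Full spectral support, which the original proof uses, is sufficient,
whereas universality on compact sets alone is not.
The proof extends to the Nelson problem.

\medskip\noindent
\textbf{Key words}: continuum-marginal optimal transport, reproducing
kernel Hilbert space, penalty method, Nelson problem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A curve of probability densities can usually be generated by many
velocity fields.  Continuum-marginal optimal transport selects the one
of least kinetic energy \citep{Mikami2021}.  To compute this field from
samples, \citet{Nakano2026} measures the defect in the continuity
equation in a reproducing kernel Hilbert space (RKHS) and adds its
squared norm to the energy, with a weight $\lambda$.  The main result of
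that paper, its Theorem~2, states that as $\lambda\to\infty$ the weighted
penalty of approximate minimizers vanishes, the relaxed values tend to
the least energy, and the fields converge strongly to the unique optimal
one.

The original proof has three parts.  The first changes the class of test
functions by an integration by parts and a Fourier transform.  The second
places the residual in the RKHS, using the law of large numbers, Pettis'
theorem and Bochner integrals.  The third, modeled on
\citet[Theorem~3.1]{Nakano2023}, disposes of the penalty by
contradiction, extracts a weak limit, identifies it, and upgrades weak to
strong convergence.

\paragraph{Related work.}
We know of no other proof of this theorem, but the ideas used below have
well-known precedents.

\emph{Penalty methods.}
The relaxed problem is an instance of Tikhonov regularization, whose
convergence is commonly proved by spectral theory or by weak compactness
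\citep{Engl1996}; see also \citet[Theorem~10.3]{Clason2020}.
We adapt instead the parallelogram argument from the classical proof of
the Hilbert projection theorem \citep[Theorem~5.2]{Brezis2011}.
A related Cauchy argument across values of a regularization parameter
appears in the theory of monotone operators \citep{CrandallPazy1969}.

\emph{Kernel embeddings.}
The Fourier expression for a kernel distance between measures is
standard \citep{Sriperumbudur2010}.  \citet{SimonGabriel2018} extend
kernel embeddings, and their injectivity, to integrable distributions.
Our Propositions~\ref{prop:fourier} and~\ref{prop:zero} are in substance
a special case of that theory, which we prove directly.
Universality on compact sets is known to be weaker than full spectral
support \citep{Micchelli2006,Sriperumbudur2011}.
Plane waves are used as numerical test functions for the continuity
equation by \citet{Berman2026}.

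\paragraph{Our contribution.}
We replace the three parts above by three short arguments.  Fubini's
theorem expresses the penalty through plane waves.  A sine substitution
in Weierstrass' theorem shows that plane waves suffice as test functions.
A midpoint inequality then yields strong convergence directly, and the
remaining assertions are read off from one chain of inequalities.
No result from the papers on regularization or kernel embeddings is
invoked.  Besides basic integration theory and Fourier analysis, the
proof uses only Weierstrass' theorem and the uniqueness of the RKHS of a
kernel.

One hypothesis needs care.  \citet{Nakano2026} assumes that the kernel is
universal on compact sets, identifies this with full support of its
Fourier transform, and uses the support property in the proof.  We
therefore take the support property as the hypothesis.  The two
conditions are not equivalent, and under the first alone the theorem is
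false.  Proposition~\ref{prop:sharp} gives a necessary and sufficient
condition, so the theorem is proved here for every kernel in the original
class for which it holds.

\paragraph{Outline.}
Section~\ref{sec:formulation} states the transport problem.
Sections~\ref{sec:embedding} and~\ref{sec:relaxed} contain the complete
proof.  Sections~\ref{sec:sharp} and~\ref{sec:stochastic} are
supplements, on the kernel hypothesis and on the Nelson problem.

\paragraph{Notation.}
Fix $T>0$ and put $S=[0,T]\times\R^d$.  Space-time points are written
$\xi=(t,x)=(\xi_0,\ldots,\xi_d)$, and frequencies
$z=(\tau,k)\in\R\times\R^d$.  The plane wave with frequency $z$ is
$e_z(\xi)=\exp(iz\tr\xi)$.  The space $C_b^\ell(S)$ consists of the
functions whose derivatives of order at most $\ell$ are bounded and
continuous up to the boundary.

\section{Problem formulation}
\label{sec:formulation}

The data are probability measures $\mu_t(dx)=p(t,x)\,dx$ on $\R^d$,
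$0\le t\le T$.  Let $m$ be the measure $p(t,x)\,dt\,dx$ on $S$, which has
mass $T$.  We write $L^q(m)$ for the corresponding spaces of
$\R^d$-valued fields and $\|\cdot\|_m$ for the norm of $L^2(m)$, so that
$\|u\|_{L^1(m)}\le\sqrt T\,\|u\|_m$.  Fields that agree $m$-a.e.\ are
identified.

For $u\in L^1(m)$, $t\in[0,T]$ and real or complex $\varphi\in C_b^1(S)$,
the defect in the continuity equation is
\begin{equation}\label{eq:L}
 L_t^u(\varphi):=\int_0^t\!\!\int_{\R^d}
   (\partial_s\varphi+u\tr\nabla_x\varphi)\,p\,dx\,ds
   -\int_{\R^d}\varphi(t,x)\,\mu_t(dx)
   +\int_{\R^d}\varphi(0,x)\,\mu_0(dx).
\end{equation}
As in \citet{Nakano2026}, set
\begin{align*}
 \cU&:=\{u\in L^1(m):\ \mathrm{div}_x(pu)\in L^1((0,T)\times\R^d)
        \text{ in the weak sense}\},\\
 \cU_0&:=\{u\in\cU:\ L_t^u(\varphi)=0\text{ for all }t\in[0,T]
        \text{ and }\varphi\in C_b^1(S)\}.
\end{align*}
Note that $\cU$ is a linear space.  The transport problem is
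\begin{equation}\tag{$P$}\label{eq:P}
 V_0(\mu):=\inf_{u\in\cU_0}\|u\|_m^2 .
\end{equation}

\section{Methods}
\label{sec:methods}

\subsection{Kernel embedding in Fourier variables}
\label{sec:embedding}

Let $K$ be a real even function on $\R^{d+1}$, and let $\cH$ be the RKHS
of the kernel $K(\xi-\eta)$, with norm $\|\cdot\|$.  Our assumptions are:
\begin{enumerate}
\item[(A1)] $K\in C(\R^{d+1})\cap L^1(\R^{d+1})$ is positive definite, and
 $\operatorname{supp}\widehat K=\R^{d+1}$.
\item[(A2)] $\int_{\R^{d+1}}(1+|z|^2)\widehat K(z)\,dz<\infty$.
\item[(A3)] $p\in C([0,T];L^1(\R^d))\cap L^\infty(S)$, and the weak
 derivative $\partial_tp$ belongs to $L^1((0,T)\times\R^d)$.
\end{enumerate}
The function $\widehat K$ is continuous, even and nonnegative.  With
$\nu(dz):=(2\pi)^{-(d+1)/2}\widehat K(z)\,dz$, Fourier inversion reads
\begin{equation}\label{eq:inversion}
 K(\xi-\eta)=\int e^{-iz\tr\xi}\,e_z(\eta)\,\nu(dz).
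\end{equation}

We recall the usual description of $\cH$.  Let $G$ be the real Hilbert
space of complex functions $g\in L^2(\nu)$ with $g(-z)=\overline{g(z)}$,
and put $\check g(\xi):=\int e^{-iz\tr\xi}g(z)\,\nu(dz)$.  Then
\begin{equation}\label{eq:H}
 \cH=\{\check g:g\in G\},\qquad \|\check g\|=\|g\|_{L^2(\nu)}.
\end{equation}
Indeed, $g\mapsto\check g$ is injective by uniqueness of Fourier
transforms.  For $g_\eta(z):=e_z(\eta)$ we have
$\check g_\eta=K(\cdot-\eta)$ and
$\langle g,g_\eta\rangle_G=\check g(\eta)$.  So the space on the right of
\eqref{eq:H} has reproducing kernel $K$, and a kernel determines its
Hilbert space \citep{Aronszajn1950}.

For $u\in L^1(m)$, the residual and the penalty of \citet{Nakano2026} are
\[
 H_t^u(\xi):=L_t^u\bigl(K(\xi-\cdot)\bigr),\qquad
 R(u):=\int_0^T\|H_t^u\|^2\,dt .
\]
We compute them in terms of the scalar function $F^u(t,z):=L_t^u(e_z)$.

\begin{prop}\label{prop:fourier}
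Assume {\rm(A1)--(A3)} and let $u\in L^1(m)$.  Then $F^u$ is continuous,
$H_t^u\in\cH$ for every $t$, and
\begin{equation}\label{eq:R}
 R(u)=\int_0^T\!\!\int|F^u(t,z)|^2\,\nu(dz)\,dt<\infty .
\end{equation}
Moreover, $R$ is convex and continuous on $L^2(m)$.
\end{prop}

\begin{proof}
For $\varphi=e_z$, the first integrand in \eqref{eq:L} is
$i(\tau+k\tr u)e_z\,p$.  Hence $F^u$ is continuous, by dominated
convergence and $p\in C([0,T];L^1)$, and
\begin{equation}\label{eq:bounds}
 |F^u|\le2+|z|\bigl(T+\|u\|_{L^1(m)}\bigr),\qquad
 |F^u-F^w|\le|z|\,\|u-w\|_{L^1(m)} .
\end{equation}
By (A2), $F^u(t,\cdot)\in G$ for every $t$, and $u\mapsto F^u$ is a
continuous affine map from $L^1(m)$ to $L^2(dt\otimes\nu)$.

Apply $L_t^u$ to \eqref{eq:inversion} in the variable $\eta$.  Since
$(1+|z|)(1+|u|)$ is $\nu\otimes m$-integrable, we may differentiate under
the integral and use Fubini's theorem.  This gives
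\[
 H_t^u(\xi)=\int e^{-iz\tr\xi}F^u(t,z)\,\nu(dz).
\]
Now \eqref{eq:H} yields $H_t^u\in\cH$ and \eqref{eq:R}.  Thus $R$ is the
squared norm of a continuous affine map, so it is convex and continuous.
\end{proof}

The next proof uses Weierstrass' theorem in the following form: a
function of class $C^\ell$ on a compact box is a uniform limit of
polynomials, together with its derivatives of order at most $\ell$.
Its Bernstein polynomials have this property; see, for example,
\citet[Theorem~4]{Veretennikov2015}.

\begin{prop}\label{prop:zero}
Assume {\rm(A1)--(A3)}.  A field $u\in L^1(m)$ belongs to $\cU_0$ if and
only if $R(u)=0$.
\end{prop}

\begin{proof}
If $u\in\cU_0$, then $F^u\equiv0$, so $R(u)=0$.  Conversely, let
$R(u)=0$.  Since $F^u$ is continuous and $\nu$ has full support,
\eqref{eq:R} gives $F^u\equiv0$.  Thus every $L_t^u$ annihilates all
finite linear combinations of plane waves.

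Fix $\varphi\in C_b^1(S)$.  For each integer $n\ge T$, choose a
polynomial $P_n$ within $1/n$ of $\varphi$ in the $C^1$ norm of the box
$Q_n=[0,T]\times[-n,n]^d$, and set
\[
 s_n(\xi):=\bigl(n\sin(\xi_j/n)\bigr)_{j=0}^d,\qquad
 \varphi_n:=P_n\circ s_n .
\]
Then $\varphi_n$ is a finite linear combination of plane waves, so
$L_t^u(\varphi_n)=0$.  Moreover, $s_n$ maps $S$ into $Q_n$,
$s_n(\xi)\to\xi$, and
\[
 \partial_j\varphi_n(\xi)=\cos(\xi_j/n)\,(\partial_jP_n)(s_n(\xi)).
\]
Hence $\varphi_n$ and its first derivatives are uniformly bounded on $S$
and converge pointwise to $\varphi$ and its first derivatives.  Dominated
convergence in \eqref{eq:L} gives $L_t^u(\varphi)=0$ for every $t$.

In particular, taking $t=T$ and $\varphi$ smooth with compact support in
$(0,T)\times\R^d$ shows that $\mathrm{div}_x(pu)=-\partial_tp$, which is
integrable by (A3).  So $u\in\cU$, and therefore $u\in\cU_0$.
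\end{proof}

\subsection{Convergence of the relaxed problem}
\label{sec:relaxed}

For $\lambda>0$, the relaxed problem is
\begin{equation}\tag{$P_\lambda$}\label{eq:Plambda}
 v(\lambda):=\inf_{u\in\cU}J_\lambda(u),\qquad
 J_\lambda(u):=\|u\|_m^2+\lambda R(u)\in[0,\infty].
\end{equation}
Let $\lambda_n\to\infty$ and $\varepsilon_n\to0$ be positive sequences,
not necessarily monotone, and let $u_n\in\cU$ satisfy
$J_{\lambda_n}(u_n)\le v(\lambda_n)+\varepsilon_n$.

\begin{thm}[{\citealp[Theorem~2]{Nakano2026}}]\label{thm:main}
Assume {\rm(A1)--(A3)} and $V_0(\mu)<\infty$.  Then
\begin{align}
 &\lim_{n\to\infty}\lambda_n\int_0^T\|H_t^{u_n}\|^2\,dt=0,
   \label{eq:penalty}\\
 &\lim_{n\to\infty}J_{\lambda_n}(u_n)=V_0(\mu),\label{eq:value}\\
 &\sup_{\lambda>0}\inf_{u\in\cU}J_\lambda(u)=V_0(\mu).\label{eq:supinf}
\end{align}
Problem \eqref{eq:P} has a minimizer $u^*\in\cU_0$, unique up to $m$-null
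sets, and
\begin{equation}\label{eq:strong}
 \lim_{n\to\infty}\|u_n-u^*\|_m=0 .
\end{equation}
\end{thm}

\begin{proof}
The function $v$ is nondecreasing, and $v\le V_0(\mu)$ because $R$
vanishes on $\cU_0$.  So $v(\lambda)$ increases to a limit
$\bar v\le V_0(\mu)$ as $\lambda\to\infty$, and
$J_{\lambda_n}(u_n)\le\bar v+\varepsilon_n$.  In particular
$u_n\in L^2(m)$.

For $u,w\in\cU\cap L^2(m)$, the parallelogram law and the convexity of
$R$ give
\begin{equation}\label{eq:midpoint}
 \tfrac12\|u-w\|_m^2
 \le J_\lambda(u)+J_\lambda(w)-2J_\lambda\bigl(\tfrac{u+w}2\bigr)
 \le J_\lambda(u)+J_\lambda(w)-2v(\lambda).
\end{equation}
Apply this to $u_n$ and $u_l$ with
$\lambda=\min(\lambda_n,\lambda_l)$.  As $J_\lambda$ is nondecreasing in
$\lambda$,
\[
 \tfrac12\|u_n-u_l\|_m^2
 \le2\bigl(\bar v-v(\min(\lambda_n,\lambda_l))\bigr)
   +\varepsilon_n+\varepsilon_l\longrightarrow0,\qquad n,l\to\infty .
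\]
Hence $u_n$ converges in $L^2(m)$ to some $u^*$.  Since $R$ is continuous
and $R(u_n)\le(\bar v+\varepsilon_n)/\lambda_n\to0$, we have $R(u^*)=0$.
By Proposition~\ref{prop:zero}, $u^*\in\cU_0$.  Therefore
\[
 V_0(\mu)\le\|u^*\|_m^2=\lim_n\|u_n\|_m^2
 \le\liminf_nJ_{\lambda_n}(u_n)\le\limsup_nJ_{\lambda_n}(u_n)
 \le\bar v\le V_0(\mu),
\]
and equality holds throughout.  This shows that $u^*$ is a minimizer and
proves \eqref{eq:value}, \eqref{eq:supinf} and \eqref{eq:strong}.
It also proves \eqref{eq:penalty}, since
$\lambda_nR(u_n)=J_{\lambda_n}(u_n)-\|u_n\|_m^2$.
Finally, if $w$ is any minimizer, \eqref{eq:midpoint} gives
$\|u^*-w\|_m^2\le4(V_0(\mu)-v(\lambda))\to0$ as $\lambda\to\infty$.
\end{proof}

\begin{rem}
Taking $u=u_n$, $w=u^*$ and $\lambda=\lambda_n$ in \eqref{eq:midpoint}
bounds the error in the field by the error in the value:
\[
 \|u_n-u^*\|_m^2\le2\bigl(V_0(\mu)-v(\lambda_n)+\varepsilon_n\bigr).
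\]
The boundedness of $p$ in (A3) was never used.
\end{rem}

\subsection{The condition on the kernel}
\label{sec:sharp}

The support condition in (A1) entered only once, in passing from
$R(u)=0$ to $F^u\equiv0$.  What that step requires is a dense set of
\emph{spatial} frequencies.  Put
\[
 \Sigma_K:=\{k\in\R^d:\ \widehat K(\tau,k)>0\text{ for some }\tau\in\R\}.
\]

\begin{prop}\label{prop:sharp}
Let $K\in C(\R^{d+1})\cap L^1(\R^{d+1})$ be positive definite and satisfy
{\rm(A2)}.  If $\Sigma_K$ is dense in $\R^d$, the conclusions of
Theorem~\ref{thm:main} hold whenever {\rm(A3)} holds and
$V_0(\mu)<\infty$.  If $\Sigma_K$ is not dense, there is a smooth positive
$p$ satisfying {\rm(A3)} for which
\[
 0<V_0(\mu)<\infty,\qquad J_\lambda(0)=0\quad\text{for all }\lambda>0 .
\]
In that case \eqref{eq:value}, \eqref{eq:supinf} and \eqref{eq:strong}
fail, with $u_n=0$.
\end{prop}

The proof is in Appendix~\ref{app:sharp}.

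\begin{rem}[Universality on compact sets]
Let $\widehat K$ be smooth, even, nonnegative, compactly supported and
not identically zero.  Then (A2) holds and $\Sigma_K$ is bounded, so the
second case of Proposition~\ref{prop:sharp} applies.  Yet $\cH$ is dense
in $C(Z)$ for every compact $Z$.  Indeed, if a finite signed measure
$\gamma$ on $Z$ annihilates $\cH$, then
\[
 0=\iint K(\xi-\eta)\,\gamma(d\xi)\gamma(d\eta)
  =\int\Bigl|\int e_z\,d\gamma\Bigr|^2\nu(dz).
\]
The real analytic function $z\mapsto\int e_z\,d\gamma$ thus vanishes on a
nonempty open set.  So $\gamma=0$, and density follows from the
Hahn--Banach theorem.  Assumption (A1) of \citet{Nakano2026} must
therefore be understood in the spectral sense.  The Gaussian kernel used
in the experiments there has full spectral support and is unaffected.
\end{rem}

\subsection{Stochastic extension}
\label{sec:stochastic}

\citet{Nakano2026} leaves open the convergence theory for the Nelson
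problem, in which the Fokker--Planck equation with a diffusion
coefficient $\sigma>0$ is the constraint.  To state it, add
$(\sigma^2/2)\Delta_x\varphi$ inside the parentheses in \eqref{eq:L}, and
define $H_t^u$, $R$ and $J_\lambda$ from the new functional.  Let
$\cU_\sigma$ be the set of $u\in L^1(m)$ with $L_t^u(\varphi)=0$ for all
$t\in[0,T]$ and $\varphi\in C_b^2(S)$, and put
$V_\sigma(\mu):=\inf_{u\in\cU_\sigma}\|u\|_m^2$.

\begin{cor}
Assume {\rm(A1)}, {\rm(A3)}, $\int(1+|z|^4)\widehat K(z)\,dz<\infty$ and
$V_\sigma(\mu)<\infty$.  Then Theorem~\ref{thm:main} holds with $\cU$,
$\cU_0$ and $V_0$ replaced by $L^1(m)$, $\cU_\sigma$ and $V_\sigma$.
\end{cor}

\begin{proof}
The first bound in \eqref{eq:bounds} gains the term $T\sigma^2|z|^2/2$,
and the second is unchanged.  The fourth moment of $\nu$ makes the new
term square integrable and justifies two differentiations of
\eqref{eq:inversion}.  So Proposition~\ref{prop:fourier} holds.
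In the proof of Proposition~\ref{prop:zero}, choose $P_n$ within $1/n$ of
$\varphi$ in $C^2(Q_n)$.  Then
\[
 \partial_j^2\varphi_n
 =\cos^2(\xi_j/n)\,(\partial_j^2P_n)\circ s_n
  -n^{-1}\sin(\xi_j/n)\,(\partial_jP_n)\circ s_n
\]
also converges boundedly to $\partial_j^2\varphi$.  Hence $R(u)=0$ if and
only if $u\in\cU_\sigma$.  The proof of Theorem~\ref{thm:main} now
applies unchanged.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Convergence of the kernel relaxation rests on two facts.  The penalty is
a continuous convex functional that vanishes exactly on the admissible
fields, and the energy is a squared Hilbert norm.  Plane waves establish
the first fact, and the parallelogram law turns the second into strong
convergence.  As in the original theorem, the marginals are taken to be
known exactly.  Convergence of the minimizers of the sampled objective is
a separate question that we do not address.

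\appendix

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Proposition~\ref{prop:fourier} does not use the support condition, so
\eqref{eq:R} is available.  For $u\in L^1(m)$ and $k\in\R^d$, put
\[
 a_k(t):=\int e^{ik\tr x}p(t,x)\,dx,\qquad
 b_k(t):=\int ik\tr u(t,x)\,e^{ik\tr x}p(t,x)\,dx .
\]
Then $a_k$ is continuous, $b_k$ is integrable, and
\[
 F^u(t,(\tau,k))=\int_0^te^{i\tau s}\bigl(i\tau a_k(s)+b_k(s)\bigr)ds
   -e^{i\tau t}a_k(t)+a_k(0).
\]
By the product rule, for every $\tau$,
\begin{equation}\label{eq:tau}
 F^u(\cdot,(\tau,k))\equiv0
 \iff a_k\text{ is absolutely continuous and }a_k'=b_k\text{ a.e.}
\end{equation}
The condition on the right does not involve $\tau$.

Step (i).  Suppose that $\Sigma_K$ is dense and $R(u)=0$.  By
\eqref{eq:R} and continuity, $F^u(\cdot,z)\equiv0$ whenever
$\widehat K(z)>0$.  By \eqref{eq:tau}, $F^u$ vanishes on
$[0,T]\times\R\times\Sigma_K$, and hence everywhere.  The rest of the
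proofs of Proposition~\ref{prop:zero} and Theorem~\ref{thm:main} is
unchanged.

Step (ii).  Suppose that $\Sigma_K$ misses an open ball $B(k_0,r)$.
Since $\widehat K$ is even, it also misses $B(-k_0,r)$.  Let $q_0$ be a
probability density whose Fourier transform is supported in $B(0,r)$, for
instance the normalized square of a nonzero real Schwartz function with
spectrum in $B(0,r/2)$.  Let $\rho$ be the probability density
proportional to $\exp(-\sqrt{1+|x|^2})$, and put $q:=q_0*\rho$.  Then $q$
is a smooth, bounded, positive probability density, $|\nabla q|\le q$,
and $\widehat q$ is supported in $B(0,r)$.  Define
\[
 c:=\frac1{2T(1+|k_0|)},\qquad f(x):=c\,q(x)\cos(k_0\tr x),\qquad
 p(t,x):=q(x)-t\,\partial_{x_1}f(x).
\]
We have $|\partial_{x_1}f|\le q/(2T)$ and $\int\partial_{x_1}f\,dx=0$.
So each $p(t,\cdot)$ is a probability density, $q/2\le p\le3q/2$, and
(A3) holds.  The field $w:=(f/p,0,\ldots,0)$ is bounded by $2c$ and
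satisfies $\partial_tp+\mathrm{div}_x(pw)=0$.  Since $f$ and
$\partial_{x_1}f$ are integrable, integration by parts in \eqref{eq:L}
gives $w\in\cU_0$.  Thus $V_0(\mu)<\infty$.

The transform $\widehat f$ is supported in $B(k_0,r)\cup B(-k_0,r)$, so
$a_k$ is constant in time for each $k\in\Sigma_K$.  For $u=0$ we have
$b_k=0$.  Then \eqref{eq:tau} and \eqref{eq:R} give $R(0)=0$, and hence
$J_\lambda(0)=0$ for every $\lambda$.

On the other hand, $\partial_{x_1}f\not\equiv0$, because $f$ is
integrable and nonzero.  So $\mu_T\ne\mu_0$, and $a_k(T)\ne a_k(0)$ for
some $k\neq0$.  By \eqref{eq:tau}, every $u\in\cU_0$ satisfies
\[
 0<|a_k(T)-a_k(0)|=\Bigl|\int_0^Tb_k(t)\,dt\Bigr|
 \le|k|\sqrt T\,\|u\|_m .
\]
Therefore $V_0(\mu)>0$.
\end{proof}

\end{document}
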